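\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}_{+}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\name}{\operatorname{name}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Closed-Form Robustness Certificates for ReLU Networks\\ Can Match Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing gives strong $\ell_2$ robustness certificates for arbitrary classifiers, but it needs many evaluations per input and its guarantee is probabilistic. A ReLU network whose weight matrices have spectral norm at most one has a deterministic, closed-form certificate that costs one forward pass. We prove that the second method can reproduce the first. For every base classifier of size $\poly(d)$, there are spectrally normalized ReLU networks of size $2^{\poly(\log d/\varepsilon)}$ that certify, at every input, any radius that smoothing validly certifies with $\poly(d)$ samples, minus $\varepsilon\sigma$. Here $\sigma$ is the noise level and inputs range over a box of side $\sigma\poly(d)$. No multiplicative factor is lost. The size bound available from universal approximation is exponential in $d$. Our proof rests on a second result: up to polynomial factors and small additive errors, the size needed to certify given radii is the nonnegative rank of an explicit matrix.
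\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of an accurate neural network \cite{szegedy}, and many defenses that withstood the attacks of their day were later broken \cite{athalye}. A robustness certificate rules out all attacks at once by bounding from below the distance between an input and the decision boundary.

Singla and Feizi \cite{sf19} sought certificates that have a closed form, can be differentiated during training, and cost about one forward pass. Their simplex certificate has these properties, but it cannot reach beyond the polyhedron on which the activation pattern of the input is constant. Their work raises the question of how large such a cheap certificate can be when the network is designed for it.

Two approaches have since scaled to large models. One constrains the spectral norm of every layer, so that the output margin is itself a certificate \cite{cisse,tsuzuku,anil,sf21}. This keeps all three properties. The other, randomized smoothing, takes a vote of an unconstrained classifier over thousands of noisy copies of the input \cite{lecuyer,cohen}. Smoothing has generally certified more, and much effort has gone into narrowing the gap \cite{hu24,hu26}.

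There is a reason to suspect that the gap is inherent. Smoothing may run any computation on the noisy input, such as a diffusion model followed by a transformer \cite{carlini}. A normalized network may never expand a distance at any layer. Both methods produce a Lipschitz function \cite{salman,brau}, but in smoothing this property comes from an integral over $\R^d$, and averaging over a fixed sample does not preserve it.

We show that the gap can be closed at quasi-polynomial cost. There are two results.

\begin{itemize}
\item \textbf{A characterization of certifiable networks.} Suppose the output must be at least $a(x)$ at some inputs $x$ and at most $b(x')$ at some inputs $x'$. A $1$-Lipschitz function can achieve this exactly when the matrix
\[
\|x-x'\|^2-(a(x)-b(x'))_+^2
\]
is nonnegative. We show that, up to small errors, a \emph{small normalized network} can achieve it exactly when this matrix has \emph{small nonnegative rank} (Theorem~\ref{thm:rank}, Section~\ref{sec:rank}).

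\item \textbf{A simulation of randomized smoothing.} For the radii certified by smoothing any efficiently computable classifier, this matrix has quasi-polynomial nonnegative rank. Hence normalized ReLU networks of quasi-polynomial size certify the radius $\sigma\Phi^{-1}(p)$ of Cohen, Rosenfeld and Kolter \cite{cohen} up to an additive $\varepsilon\sigma$. This holds at all inputs of a box simultaneously, with no assumption on the data (Theorem~\ref{thm:main}, Section~\ref{sec:main}).
\end{itemize}

These are theorems about what networks can represent. They do not give a training method. The proofs are in the Appendix.

\section{Background and related work}

\subsection{Certifiable Defenses}

Exact verification of ReLU networks is NP-hard \cite{katz}, and convex relaxations trade tightness for speed \cite{wong,weng}. Normalized networks move the work of certification into the architecture; see \cite{brau} for a survey. Smoothing certificates were introduced in \cite{lecuyer} and made tight for Gaussian noise in \cite{cohen}. For the $\ell_1$ norm, Levine and Feizi \cite{levine} gave a deterministic form of smoothing. It uses a different noise distribution and does not produce a normalized network.

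\subsection{Theoretical Guarantees for Normalized Networks}

Anil, Lucas and Grosse \cite{anil} asked whether spectrally normalized sorting networks approximate all $1$-Lipschitz functions. The closest work to ours is that of Murari, Furuya and Sch\"onlieb \cite{murari}, who prove such universality for several architectures; they credit the ReLU case also to Goujon. Their quantitative bound is width and depth $O(\varepsilon^{-(d+2)})$ for fixed $d$. Their construction interpolates on a net of the domain, so it does not benefit from the target being computed by a small model. For the $\ell_\infty$ norm, standard norm-bounded networks provably fail to certify good radii for simple Boolean functions \cite{zhang}.

\subsection{Techniques We Build On}

Theorem~\ref{thm:rank} is modeled on Yannakakis's characterization of linear programs by nonnegative rank \cite{yannakakis}. Hertrich and Loho \cite{hertrich} relate extended formulations to other classes of networks, and Hrube\v{s} \cite{hrubes} relates circuit size to the nonnegative rank of shifted Hamming distance matrices. To build a network we split the input into many weak copies and reuse one auxiliary state. This device is used for quantum transducers \cite{belovs} and for Lipschitz networks in \cite{murari}.

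Our fingerprint argument is in the spirit of the simulation of circuits by quasi-polynomial linear programs through no-signaling proofs \cite{kalai}. Our lists of noise samples draw on correlated sampling \cite{kindler}, priority sampling \cite{duffield} and divide-and-conquer Monte Carlo \cite{lindsten}. Recovering the exact Gaussian trade-off from many weak steps parallels the central limit theorem of differential privacy \cite{dong}.

\section{Nonnegative Rank and Normalized ReLU Networks}\label{sec:rank}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max(t,0)$, and $\Phi$ for the standard normal distribution function. Logarithms are natural.

\begin{definition}[Normalized network]
A normalized network computes $G(x)=z^{(L)}\in\R$ by
\[
a^{(0)}=x,\qquad z^{(i)}=W^{(i)}a^{(i-1)}+b^{(i)},\qquad a^{(i)}=\relu(z^{(i)}),
\]
where $\|W^{(i)}\|\le1$ for all $i$. Its size is its number of neurons.
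\end{definition}

\begin{definition}[Nonnegative rank]
For a matrix $S$, $\rk S$ is the least $r$ such that $S(x,x')=\sum_{i=1}^r u_i(x)v_i(x')$ with all $u_i,v_i\ge0$.
\end{definition}

Nonnegative rank is subadditive, so it can be bounded block by block. It is also submultiplicative under entrywise products. The nonnegative rank of a nonnegative matrix is at most its number of distinct rows, and at most its number of distinct columns. In particular, $\rk\|x-x'\|^2\le d|Q|$ on $Q^d\times Q^d$ for a finite set $Q\subset\R$. A scalar added to a matrix is added to every entry.

\subsection{The Size of a Certifiable Network}

\begin{definition}[Slack matrix]
Let $R\ge1$ and let $Q\subset[-R,R]$ be finite. A specification consists of nonempty sets $X_+,X_-\subseteq Q^d$ and maps $a:X_+\to Q$, $b:X_-\to Q$. Its slack matrix is
\[
S(x,x')=\|x-x'\|^2-(a(x)-b(x'))_+^2,\qquad x\in X_+,\ x'\in X_-.
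\]
\end{definition}

For example, $a=\rho$ and $b=-\rho$ ask for certified radius $\rho$ on a dataset with two classes.

\begin{theorem}\label{thm:rank}
For every specification and every $0<\varepsilon\le1$:

(a) If $\rk(S+\varepsilon^2)\le r$, then some normalized network $G$ of size $\poly(r,d,|Q|,R/\varepsilon)$ satisfies $G\ge a-3\varepsilon$ on $X_+$ and $G\le b+3\varepsilon$ on $X_-$.

(b) If a normalized network $G$ of size $r$ satisfies $G\ge a$ on $X_+$ and $G\le b$ on $X_-$, then $\rk(S+\varepsilon^2)\le\poly(r,d,|Q|,R/\varepsilon)$.
\end{theorem}

Neither bound depends on the number of points, which may be exponential in $d$.

\section{Robustness Certificates that Match Smoothing}\label{sec:main}

\subsection{The Margin Certificate}

Take one normalized network $G_k$ for each of $K$ classes and predict the class with the largest output. Each $G_k$ is $1$-Lipschitz. Therefore, if
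\begin{equation}\label{eq:margin}
\operatorname{cert}_k(x)=\tfrac12\Big(G_k(x)-\max_{j\ne k}G_j(x)\Big)
\end{equation}
is positive, then class $k$ is predicted throughout the open ball of that radius around $x$.

\subsection{The Smoothing Certificate}

\begin{definition}[Base classifier]
A map $f:\R^d\to\{1,\dots,K\}$ has complexity $s$ if it is one of the following:
\begin{itemize}
\item the prediction of an arbitrary ReLU network with rational parameters, described by $s$ bits, with ties broken by index;
\item the output of a Boolean circuit with $s$ gates that reads each coordinate rounded to $s$-bit fixed point.
\end{itemize}
\end{definition}

Let $p_k(x)=\Pr[f(x+\sigma Z)=k]$ with $Z\sim\mathcal N(0,I)$. When $p_k(x)>1/2$, smoothing certifies class $k$ with radius $\sigma\Phi^{-1}(p_k(x))$. In practice $p_k$ is replaced by a lower confidence bound. With at most $n/2$ samples and failure probability at most $1/2$, the bound used in \cite{cohen} never exceeds $1-1/n$. We therefore define
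\[
F_k(x)=\sigma\,\Phi^{-1}\big(p_k(x)\text{ clipped to }[1/n,\,1-1/n]\big).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f$ have complexity $s$, let $\sigma>0$ be an $s$-bit rational, let $R>0$ and $0<\varepsilon\le1/2$, and let $n\ge\max(3,s,d,R/\sigma)$. Then there are normalized networks $G_1,\dots,G_K$, each of size at most
\[
\exp\big((\varepsilon^{-1}\log n)^{C}\big),
\]
such that for every $k$ and every $x\in[-R,R]^d$,
\[
G_k(x)\ge F_k(x)-\varepsilon\sigma\ \text{ if }p_k(x)\ge\tfrac12,
\qquad
G_k(x)\le F_k(x)+\varepsilon\sigma\ \text{ if }p_k(x)\le\tfrac12 .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
At every $x\in[-R,R]^d$ with $p_k(x)\ge1/2$, these networks satisfy
\[
\operatorname{cert}_k(x)\ \ge\ \tfrac12\Big(F_k(x)-\max_{j\ne k}F_j(x)\Big)-\varepsilon\sigma\ \ge\ F_k(x)-\varepsilon\sigma .
\]
Thus, for every labeled distribution on the box and every $\rho>0$, their certified accuracy at radius $\rho$ is at least that of the smoothing certificate $F$ at radius $\rho+\varepsilon\sigma$.
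\end{corollary}

By Theorem~\ref{thm:rank}, it suffices to prove the Lipschitz property of smoothing using only inequalities of small nonnegative rank. The usual proof compares two bounds on the overlap of the Gaussians centered at $x$ and $x'$. It integrates over all noise vectors, so its rank is far too large.

We instead give each input a short weighted list of noisy points, and we measure the overlap of two lists through fingerprints of their entries. If $p_k(x)$ is large and $p_k(x')$ is small, then the overlap is small, because equal fingerprints force equal values of $f$. This implication can be checked one gate at a time, with errors that add rather than multiply. If $x$ is close to $x'$, then the overlap is large, which can be checked one node at a time along a binary tree over the coordinates. A central limit argument makes the two bounds meet at the Gaussian value.

\section{Conclusion and Future Work}

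Up to a quasi-polynomial increase in size, the margin of a normalized ReLU network certifies the same radii as Gaussian smoothing. Conversely, any task that requires larger normalized networks than this is also out of reach for smoothing with a polynomial-size base classifier and polynomially many samples.

Our networks are far too wide and deep to use, and the proof does not construct them efficiently. We do not know whether polynomial size suffices. By Theorem~\ref{thm:rank}, this is now a question about the nonnegative rank of one family of matrices. It is also open whether training can find such networks.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:rank}}

Let $D_0=2R\sqrt d$, an upper bound on the diameter of $Q^d$.

\paragraph{(a), Step 1: extension.}
We construct $F:Q^d\to\R$ with $F\ge a-\varepsilon$ on $X_+$ and $F\le b+\varepsilon$ on $X_-$, such that
\[
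P(z,z')=\|z-z'\|^2-(F(z)-F(z'))^2+\varepsilon^2
\]
has polynomial nonnegative rank. The construction is McShane's formula with a relaxed distance.

For a value $\alpha$ of $a$, let $A_\alpha=a^{-1}(\alpha)$. Let $\mathcal C_\alpha$ be the cone of functions on $A_\alpha$ generated by the $r$ left factors of $S+\varepsilon^2$ and the $d|Q|$ indicators $\one[x_i=\xi]$. For $z\in Q^d$ define $t_\alpha(z)\ge0$ by
\[
t_\alpha(z)^2=\max\{\eta:\ \|\cdot-z\|^2-\eta\in\mathcal C_\alpha\}.
\]
The value $\eta=0$ is feasible, and $t_\alpha(z)\le\operatorname{dist}(z,A_\alpha)\le D_0$. For $z\in X_-$, the factorization shows that $\eta=(\alpha-b(z))_+^2-\varepsilon^2$ is feasible, so $t_\alpha(z)\ge\alpha-b(z)-\varepsilon$. By linear programming duality there is a linear functional $\Lambda_z$, nonnegative on $\mathcal C_\alpha$, with $\Lambda_z1=1$ and $\Lambda_z\|\cdot-z\|^2=t_\alpha(z)^2$.

Put $\delta=\varepsilon^2/(8D_0)$, $\bar t_\alpha=\delta(\lfloor t_\alpha/\delta\rfloor+1)$ and
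\[
F(z)=\max_\alpha\,(\alpha-\bar t_\alpha(z)).
\]
The required bounds on $X_+$ and $X_-$ follow.

Partition the rows of $P$ by a maximizing $\alpha$ and by $t=\bar t_\alpha(z)$. Within each part, partition the columns by $F(z')$ and by $t'=\bar t_\alpha(z')-\delta$. This gives polynomially many blocks. Since $P$ is symmetric, it suffices to treat those with $F(z)\ge F(z')$. There $F(z)-F(z')\le t'-t+2\delta$, so $P$ is $\|z-z'\|^2-(t'-t)_+^2$ plus a nonnegative constant.

If $t'\le t$ we are done. Otherwise let $\theta=t'/t-1>0$. Applying $\Lambda_z$ to the identity
\[
(1+\theta)\|x-z\|^2+(1+\theta^{-1})\|z-z'\|^2=\|x-z'\|^2+\theta^{-1}\|\theta(x-z)-(z-z')\|^2
\]
gives
\begin{align*}
&(1+\theta)t_\alpha(z)^2+(1+\theta^{-1})\|z-z'\|^2-t_\alpha(z')^2\\
&\quad=\Lambda_z\big[\|\cdot-z'\|^2-t_\alpha(z')^2\big]
+\theta^{-1}\sum_{i,\xi}\Lambda_z\one[x_i=\xi]\,\big(\theta(\xi-z_i)-(z_i-z_i')\big)^2 .
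\end{align*}
The first term on the right has nonnegative rank at most $r+d|Q|$, and the second at most $d|Q|^2$. Now add $(1+\theta)(t^2-t_\alpha(z)^2)$ and $t_\alpha(z')^2-t'^2$, which are nonnegative of rank at most one. The left side becomes $(1+\theta^{-1})(\|z-z'\|^2-(t'-t)^2)$, as needed.

\paragraph{Step 2: a nonexpansive iteration.}
Write $P(z,z')=4\langle u_z,v_{z'}\rangle$ with $u_z,v_z\in\R_{\ge0}^{r'}$ and $r'$ polynomial. Discard coordinates in which $v$ vanishes identically, and rescale the others so that $\max_z (v_z)_i=\varepsilon/\sqrt{r'}$. Then
\[
\|v_z\|\le\varepsilon,\qquad \|u_z\|\le U:=r'(D_0^2+1)/\varepsilon,\qquad \langle u_z,v_z\rangle=\varepsilon^2/4 .
\]
We have $2\langle u_z-u_{z'},v_z-v_{z'}\rangle=(F(z)-F(z'))^2-\|z-z'\|^2$. Hence the map
\[
(z,u_z,v_z)\mapsto(F(z),\,u_z-v_z)
\]
preserves distances. It therefore extends to an affine map $\mathcal A$ whose linear part has norm at most one.

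Fix $z$ and write $u=u_z$, $v=v_z$. Starting from $h_0=0$, iterate
\[
(\phi_i,y_i)=\mathcal A(z,h_{i-1},0),\qquad h_i=\relu(y_i).
\]
Then $(\phi_i-F(z))^2+\|y_i-(u-v)\|^2\le\|h_{i-1}-u\|^2+\varepsilon^2$. The vector $h_i^-=h_i-y_i$ is nonnegative and orthogonal to $h_i$, so
\[
\|y_i-(u-v)\|^2\ge\|h_i-u\|^2-2\langle h_i-u,h_i^--v\rangle\ge\|h_i-u\|^2-\varepsilon^2/2 .
\]
Telescoping gives $\sum_{i\le L}(\phi_i-F(z))^2\le U^2+\frac32L\varepsilon^2$. For $L=\lceil U^2/\varepsilon^2\rceil$, the average $G(z)=L^{-1}\sum_i\phi_i$ is within $2\varepsilon$ of $F(z)$.

\paragraph{Step 3: the network.}
As in \cite{belovs,murari}, let layer $i$ hold
\[
L^{-1/2}(\phi_1,\dots,\phi_i,z,\dots,z,h_i),
\]
with $L-i$ copies of $z$. The state for $i=0$ is an isometric image of $z$, which we absorb into the first weight matrix. Each layer applies the linear part of $\mathcal A$ to one copy of $z$ and to $h_{i-1}$, and the identity to the rest, so its weight matrix has norm at most one. Coordinates other than $h_i$ pass through the ReLU unchanged if we add a large bias and remove it in the next layer. The output weight $L^{-1/2}(1,\dots,1,0)$ has norm one. This is a normalized network of size $O(L(Ld+r'))$ that computes $G$ on $Q^d$.

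\paragraph{(b).}
For a function $g$ of the input write $g'=g(x')$ and $\Delta g=g(x)-g(x')$. Across a linear layer, the squared distance drops by $\|(I-W^\top W)^{1/2}\Delta a^{(i)}\|^2$. Across a ReLU whose input has positive and negative parts $z_+,z_-$, it drops by $(\Delta z_-)^2+2z_+z_-'+2z_-z_+'$. So $\|x-x'\|^2-(\Delta G)^2$ is a sum of at most $2r$ nonnegative rank-one matrices and at most $2r+d$ squares $(\Delta g)^2$, with each $g$ being $1$-Lipschitz.

For such a $g$, write $g(x)=\sum_{t\in\eta\Z}\lambda_t(x)\,t$ as a convex combination of two adjacent grid points. Its variance $V(x)$ is at most $\eta^2$, and
\[
(\Delta g)^2+\eta^2=\sum_t\lambda_t(x)(t-g')^2+(\eta^2-V(x)).
\]
This has nonnegative rank $O(D_0/\eta)$. Taking $\eta^2=\varepsilon^2/(2r+d)$ shows that $\|x-x'\|^2-(\Delta G)^2+\varepsilon^2$ has polynomial nonnegative rank.

On a block where $a>b$ are constant, $\Delta G=(a-b)+(G-a)+(b-G')$ is a sum of three nonnegative terms. Expanding shows that $(\Delta G)^2-(a-b)^2$ has nonnegative rank at most three. On the remaining blocks $S=\|x-x'\|^2$. \qed

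\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Conventions}

Rescale so that $\sigma=1$, and enlarge $R$ to $n$. Add dummy coordinates so that $d=2^m\le2n$. Fix the class $k$ and write $p=p_k$, $F=F_k$. We use the known fact that $\Phi^{-1}\circ p$ is $1$-Lipschitz unless $p$ is identically $0$ or $1$ \cite[Lemma 2]{salman}. Thus $F$ is $1$-Lipschitz.

Two properties of $f$ are needed. On rational inputs it has Boolean circuits of size polynomial in $s$ and the input length. On each axis-parallel line it is piecewise constant with at most $4^s$ pieces. For a ReLU network, the latter holds because activation regions are convex and the logits are affine on each of them \cite{sf19}.

Let $X$ be the set of points of $(\varepsilon/\sqrt d)\Z^d$ in the box. For a large absolute constant $C_0$ put
\[
T=\lceil C_0(\varepsilon^{-1}\log n)^{10}\rceil,\qquad \tau=2^{-T},\qquad\kappa=\tau^4 .
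\]
Let $\F$ be a prime field of size $q\in[\kappa^{-3T},2\kappa^{-3T}]$. All implied constants are absolute. A number is \emph{moderate} if it is at most $2^{T^{O(1)}}$. We write $\negl$ for a nonnegative number that is $O(2^{-\Omega(T)})$, and call such numbers negligible. Multiplying by $(nT)^{O(1)}$ preserves negligibility.

A \emph{kernel} is a function of $(x,x')$ on $X\times X$ or on a block of it. Let $D$ be the kernel $\|x-x'\|$. We write
\[
A\preceq B\quad\text{if}\quad\rk(B-A)\text{ is moderate.}
\]
Such inequalities can be summed or averaged over a moderate index set, checked separately on moderately many blocks, and multiplied by a kernel $\succeq0$. Products will be nested only a bounded number of times, since all inductions use only sums. We constantly use the following rule.

\begin{quote}
\textbf{Local rule.} If $A\le B$ pointwise, and $B-A$ depends on $x$ only through a quantity with moderately many values, then $A\preceq B$. The same holds if $B-A$ depends on only one of $x,x'$.
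\end{quote}

For instance, applying the rule to each coordinate gives $0\preceq D^2\preceq8n^3$.

\subsubsection{Equal fingerprints force equal outputs}

Fix $z=(z_1,z_2,\dots)$ with entries in $\F$. The \emph{fingerprint} of a single symbol is the symbol itself. The fingerprint of a string $y\in\F^{2^j}$ with halves $y^0,y^1$ is $\widehat y=\widehat{y^0}+z_j\widehat{y^1}$.

\begin{lemma}\label{lem:finger}
Let $s'\le(nT)^{O(1)}$. Let $y=y(x)$ and $y'=y'(x')$ be arbitrary strings over $\F$ of the same length, at most $s'$, padded with zeros to length $2^{m'}\in[2s',4s']$. Let $g$ be computed by $s'$ gates, each an arbitrary map $\F^2\to\F$. Then
\[
\one[g(y)\ne g(y')]\cdot\Pr_{z\in\F^{m'}}[\widehat y=\widehat{y'}]\ \preceq\ (2s'+1)m'/q .
\]
\end{lemma}

\begin{proof}
We first show that, for any strings $y(x),y'(x')$ of length $2^{m'}$ and any fixed position $i$,
\begin{equation}\label{eq:symbol}
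\one[y_i\ne y_i']\cdot\Pr_z[\widehat y=\widehat{y'}]\preceq m'/q .
\end{equation}
Let $A_j,A_j'$ be the fingerprints of the aligned blocks of length $2^j$ containing $i$. For each $z$, the local rule gives
\[
\one[A_0\ne A_0',\ A_{m'}=A'_{m'}]\preceq\sum_{j=1}^{m'}\one[A_{j-1}\ne A'_{j-1},\ A_j=A'_j].
\]
If $A_{j-1}\neq A_{j-1}'$, then at most one value of $z_j$ gives $A_j=A'_j$. So the average of the $j$th term over $z_j$ is at most $1/q$. This average depends on $x$ only through the fingerprints of two half-blocks, so it is $\preceq1/q$. This proves \eqref{eq:symbol}.

Now write the gate values, one at a time, into the padding. Let $E_t$ indicate that the fingerprints agree after $t$ gates. Fingerprints are linear in the string, so for each $z$ the local rule gives
\[
E_{t-1}\preceq E_t+E_{t-1}\cdot\#\{\text{inputs of gate $t$ on which the strings differ}\}.
\]
By \eqref{eq:symbol}, $\E_zE_0\preceq\E_zE_{s'}+2s'm'/q$. Multiply by $\one[g(y)\ne g(y')]$ and apply \eqref{eq:symbol} at the position of the output gate.
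\end{proof}

\subsubsection{Short lists of Gaussian samples}

For $r\in\{2,4\}$ and $w,w'\ge0$, let $\varphi_r(w,w')=|w^{1/r}-w'^{1/r}|^r$. This is at most $w+w'$, and it is subadditive in the pair $(w,w')$ by Minkowski's inequality. The next lemma thins out small weights while hardly increasing $\varphi_r$.

\begin{lemma}\label{lem:thin}
There is a map $\Psi:(\{0\}\cup[\kappa^2,1])\times\F\to\kappa\Z\cap[0,\tau]$ with $\Psi(0,\cdot)=0$ such that, for uniform $u\in\F$ and $r\in\{2,4\}$,
\begin{align}
\E\,\Psi(w,u)&=(1-\tau^{1/3}+O(\tau))\,w\qquad\text{if }w\le\tau^2,\label{eq:mean}\\
\E\,\varphi_r(\Psi(w,u),\Psi(w',u))&\le(1+O(1/T))\,\varphi_r(w,w')+O(\tau^{1/2})(w+w').\label{eq:stable}
\end{align}
\end{lemma}

\begin{proof}
Let $L=\log(1/\tau)$. Let $\rho(t)=\frac8{3L}\sin^4(\pi t/L)$ on $[-2L,-L]$ and $\rho=0$ elsewhere, so that $\int\rho=1$. For real $u>0$ put
\[
\Psi_0(w,u)=\frac wu\,\rho\Big(\log\frac wu\Big),\qquad\Psi_0(0,u)=0 .
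\]
As a function of $u$, this is unimodal, bounded by $\tau$, supported on $[w/\tau,w/\tau^2]$, and has integral $w$.

Let $\psi=\rho^{1/r}$. The derivative of $\Psi_0^{1/r}$ with respect to $w^{1/r}$ is $u^{-1/r}(\psi+r\psi')(\log(w/u))$. Its norm in $L^r(du)$ is $\|\psi+r\psi'\|_r\le1+O(1/T)$. Hence
\[
\int\varphi_r(\Psi_0(w,u),\Psi_0(w',u))\,du\le(1+O(1/T))\,\varphi_r(w,w').
\]

Multiply $\Psi_0$ by $1-\tau^{1/3}$ and round down to $\kappa\Z$. Rounding lowers the integral by at most $\kappa w/\tau^2=\tau^2w$, and it moves the $r$th root by at most $(\tau^2w)^{1/r}$ in $L^r$. This proves both claims for $u$ uniform on $(0,1]$. The integrands now take values in $[0,1]$ and have $O(1/\kappa)$ steps. Restricting $u$ to $\{1/q,\dots,q/q\}$, which we identify with $\F$, changes their means by $O(1/(\kappa q))\le\tau\kappa^2$.
\end{proof}

\paragraph{The lists.}
Take the complete binary tree whose leaves, at level $0$, are the $d$ coordinates. The children of $v$ are $v0$ and $v1$. A \emph{table} consists of maps $R_v:\F^2\to\F$ and $U_v:\F\to\F$ for all internal nodes $v$. A \emph{mask} is a vector $\omega=(\omega_j,\omega'_j)_{j\le m}\in\F^{2m}$. It gives the $i$th node $v$ of level $j$ the shift $o_v=\omega_j+i\omega_j'$. For a uniform mask, the shifts within a level are uniform and pairwise independent.

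Given $x$, a table and a mask, we define weights $w_v$ on strings indexed by the leaves below $v$. At leaf $i$ the symbols are the integers $|y|\le\tau^{-2}$, viewed in $\F$, and $\name(y)=y$. With $Z$ standard normal, let
\[
\gamma_i(y)=\Pr\big[x_i+\sqrt T Z\in[\tau y,\tau y+\tau)\big],
\]
and let $w_i$ be $\gamma_i$ rounded down to $\kappa\Z$. At an internal node, for $y=(y^0,y^1)$, put
\begin{gather*}
\pi_v(y)=w_{v0}(y^0)\,w_{v1}(y^1),\qquad \name(y)=R_v(\name(y^0),\name(y^1)),\\
\tilde w_v(y)=\Psi\big(\pi_v(y),\,U_v(\name(y))+o_v\big).
\end{gather*}
Call $v$ \emph{good} for $x$ if names are distinct on the support of $\pi_v$ and $\sum_y\tilde w_v(y)\le1$. Set $w_v=\tilde w_v$ if $v$ is good and $w_v=0$ otherwise.

Thus $w_v$ has entries in $\kappa\Z\cap[0,\tau]$. At most $1/\kappa$ of them are nonzero, and these have distinct names. Let $\ell_v=1-\sum_yw_v(y)$ be the lost mass. None of these objects depends on $z$.

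The \emph{cell} of $y$ is $(\name(y),\widehat y)\in\F^2$. Let $W_v$ be the probability vector that puts $w_v(y)$ on the cell of $y$ and puts $\ell_v$ on an extra cell $\bot$. For any vector $W$ depending on the input, define the kernels
\[
H(W)=\sum_c\varphi_2(W_c(x),W_c(x')),\qquad J(W)=\sum_c\varphi_4(W_c(x),W_c(x')).
\]
Write $H_v=H(W_v)$ and $J_v=J(W_v)$. The local rule, applied to each cell, gives $0\preceq H_v,J_v\preceq2$.

\begin{lemma}\label{lem:lists}
(a) For fixed $x$ and $\omega$ and a uniformly random table, $\E w_{\rm root}\le\gamma_1\otimes\dots\otimes\gamma_d$ entrywise, and $\E\ell_v\le\negl$ for all $v$.

(b) For every table and every $z$, with $e(x)=\negl+O(d)\sum_v\E_\omega\ell_v(x)$,
\[
\E_\omega H_{\rm root}\preceq(1+O(m/T))\frac{D^2}{4T}+e(x)+e(x'),\qquad
\E_\omega J_{\rm root}\preceq\frac{D^4}{T^2}+e(x)+e(x').
\]
\end{lemma}

\begin{proof}
(a) The two subtrees of a node use independent parts of the table, and $\pi_v\le\tau^2$. So the entrywise bound follows from \eqref{eq:mean} by induction. Each leaf loses mass $O(\tau^2)$.

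At an internal node, condition on the two subtrees. Names collide with probability at most $\kappa^{-4}/q$. If they do not collide, the values $\tilde w_v(y)$ are independent. Their sum then has mean $(1-\tau^{1/3}+O(\tau))\sum_y\pi_v(y)$ and variance at most $\tau$. By Chebyshev's inequality it exceeds $1$ with probability $O(\tau^{1/3})$, and this event contributes $O(\tau^{1/3})$ to its mean. Hence $\E\ell_v\le\E\ell_{v0}+\E\ell_{v1}+O(\tau^{1/3})$, and so $\E\ell_v=O(d\tau^{1/3})$.

(b) We follow $H$ and $J$ through four operations at a node $v$.

\emph{Taking the product.} For $0<\nu<1$ and a probability vector $W$, put
\[
\delta_\nu(W)=1-\sum_cW_c(x)^\nu W_c(x')^{1-\nu}.
\]
The weighted AM--GM inequality in each cell gives $\delta_\nu(W_v)\succeq0$. We have the identities
\[
H=2\delta_{1/2},\qquad J=4\delta_{1/4}+4\delta_{3/4}-6\delta_{1/2},
\]
and $1-\delta_\nu$ is multiplicative under tensor products. Therefore
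\begin{equation}\label{eq:product}
H(W_{v0}\otimes W_{v1})\preceq H_{v0}+H_{v1},\qquad
J(W_{v0}\otimes W_{v1})\preceq J_{v0}+J_{v1}+2H_{v0}H_{v1}.
\end{equation}

\emph{Merging cells.} Let $P_v(c)$ be the $\pi_v$-mass in cell $c$. The cell of a string is a function of the cells of its halves. So $P_v$ arises from $W_{v0}\otimes W_{v1}$ by deleting the pairs that involve $\bot$ and merging others, in a pattern independent of $x$. Merge two entries at a time. By subadditivity and the local rule, $H$ and $J$ decrease in the order $\preceq$ at each step. Thus the bounds \eqref{eq:product} also hold for $P_v$.

\emph{Thinning.} For $c=(c_1,c_2)$ let $V_v(c)=\Psi(P_v(c),U_v(c_1)+o_v)$. Fix the mask below the level of $v$. Applying \eqref{eq:stable} in each cell gives
\begin{equation}\label{eq:thinH}
\E_{o_v}H(V_v)\preceq(1+O(1/T))H(P_v)+\negl,
\end{equation}
and likewise for $J$.

\emph{Discarding.} Let $\chi_v$ indicate that $v$ is good for both inputs, and put $\lambda_v=2\ell_v(x)+2\ell_v(x')$. When $v$ is good, $W_v=V_v$ outside $\bot$. When it is not, $\ell_v=1$. Checking the four resulting blocks gives
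\begin{equation}\label{eq:discard}
H_v\preceq\chi_vH(V_v)+\lambda_v,\qquad 0\preceq\chi_vH(V_v)\preceq2,\qquad \chi_vH(V_v)\preceq H(V_v),
\end{equation}
and likewise for $J$.

For distinct nodes $v,v'$ of one level, \eqref{eq:discard} implies
\[
H_vH_{v'}\preceq H(V_v)H(V_{v'})+O(1)(\lambda_v+\lambda_{v'}).
\]
By pairwise independence, the average of $H(V_v)H(V_{v'})$ over that level's mask is the product of the two averages bounded in \eqref{eq:thinH}. Now define, with sums over nodes and ordered pairs of nodes at level $j$,
\[
\Sigma_j=\E_\omega\sum_vH_v,\qquad \Gamma_j=\E_\omega\Big(\sum_vJ_v+\sum_{v\ne v'}H_vH_{v'}\Big).
\]
Combining the four operations, we obtain
\[
\Sigma_j\preceq(1+O(1/T))\Sigma_{j-1}+\eta_j,\qquad \Gamma_j\preceq(1+O(1/T))\Gamma_{j-1}+\eta_j,
\]
where $\eta_j=\negl+O(d)\sum_v\E_\omega\lambda_v$, summed over level $j$. In the second inequality, the sibling pairs in $\Gamma_{j-1}$ pay for the last term of \eqref{eq:product}, and the other pairs pay for the pairs in $\Gamma_j$.

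Finally consider leaf $i$, and let $h=x_i-x_i'$. Let $\phi$ be the density of $\mathcal N(0,T)$. Then
\[
\int\varphi_r(\phi(t),\phi(t-h))\,dt\le|h|^r\,\|(\phi^{1/r})'\|_r^r=\frac{|h|^r\,\E|Z|^r}{(r\sqrt T)^r}.
\]
Passing to intervals can only decrease the left side, and rounding changes it negligibly. By the local rule, $H_i\preceq h^2/(4T)+\negl$ and $J_i\preceq3h^4/(256T^2)+\negl$. Thus $\Sigma_0\preceq D^2/(4T)+\negl$ and $\Gamma_0\preceq D^4/(16T^2)+\negl$. Iterating over the $m$ levels proves (b).
\end{proof}

\subsubsection{Restricting to nearby pairs}

The indicator of $D\le\mu_0$ may have large rank. We replace it by a test on a sketch of Johnson--Lindenstrauss type.

\begin{lemma}\label{lem:near}
For $0<\mu_0^2\le T$ there is a kernel $0\preceq N\preceq1$ such that
\[
\mu_0^2(1-N)\preceq D^2+\negl,\qquad ND^2\preceq(1+O(m/T))\mu_0^2N+\negl .
\]
\end{lemma}

\begin{proof}
Work in $\R^{T^3}$. For fixed vectors $a,b$ and a Haar random orthogonal matrix $O$, concentration on the sphere gives $|\langle a,Ob\rangle|\le\|a\|\|b\|/T$ except with probability $2e^{-T/2}$. There are $2^{O(T^4)}$ pairs $a,b\in\tau\Z^{T^3}$ of norm at most $5n^2$. By Hoeffding's inequality and a union bound, some multiset of $2^T$ orthogonal matrices has a negligible fraction of exceptions for every such pair. Add their negatives to obtain a multiset $\mathcal O$.

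Choose $O_1,\dots,O_m$ independently from $\mathcal O$. At a leaf put $Y_i(x)=(x_i,0,\dots,0)$, and at level $j$ put $Y_v=Y_{v0}+O_jY_{v1}$. Round to $\tau\Z^{T^3}$ at every node. Each $Y_v$ has norm at most $2n^2+1$ and takes moderately many values.

Let $E_v=\|Y_v(x)-Y_v(x')\|^2$. Up to a negligible error,
\[
E_v=E_{v0}+E_{v1}+2\langle a,O_jb\rangle,
\]
where $a,b$ are the differences of the children's sketches. The local rule therefore gives
\[
\E_{O_j}E_v\preceq E_{v0}+E_{v1}+\negl,\qquad
\E_{O_j}\big((1-1/T)(E_{v0}+E_{v1})-E_v\big)_+\preceq\negl .
\]
At the leaves, $E_i$ and $(x_i-x_i')^2$ bound each other in the order $\preceq$, up to $\negl$.

Put $I=\one[E_{\rm root}\le\mu_0^2]$ and $N=\E I$. Since $\mu_0^2(1-I)\preceq E_{\rm root}$, summing the first bound over the tree proves the first claim. Since $0\preceq I\preceq1$, the second bound gives
\[
(1-1/T)\,\E[I(E_{v0}+E_{v1})]\preceq\E[IE_v]+\negl .
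\]
Summing over the tree gives $(1-1/T)^mND^2\preceq\E[IE_{\rm root}]+\negl\preceq\mu_0^2N+\negl$.
\end{proof}

\subsubsection{The Gaussian overlap}

For $a,b,t\ge0$ and standard normal $Z$, define
\[
M_t(a,b)=\E\min\big(a,\ b\,e^{\sqrt tZ-t/2}\big)\le\min(a,b).
\]

\begin{lemma}\label{lem:gauss}
Let $t\ge\varepsilon^2$ and write $M_t=M_t(a,b)$. There are $A,B,\theta\ge0$, depending only on $(t,a,b)$, with $A+B=M_t$ and $\theta=O(\varepsilon^{-4})M_t$, such that for all $w,w',\Delta\ge0$,
\begin{align}
M_t(aw,bw')&\ge Aw+Bw'-2\theta\varphi_2-O(\varepsilon^{-4})M_t\sqrt{\varphi_2\varphi_4},\label{eq:space}\\
M_t-\theta\Delta/2&\ge M_{t+\Delta}-O(\varepsilon^{-4}\Delta^2)M_t,\qquad M_t\le e^{O(\varepsilon^{-4}\Delta)}M_{t+\Delta}.\label{eq:time}
\end{align}
Here $\varphi_r=\varphi_r(w,w')$.
\end{lemma}

\begin{proof}
The case $ab=0$ is trivial. Otherwise let $u(y)=M_t(a,be^y)$. Then $u(y)=\E\,u_0(y+\varepsilon Z)$, where $u_0(y)=M_{t-\varepsilon^2}(a,be^{y-\varepsilon^2/2})$. Both $\log u$ and $\log u_0$ are nondecreasing and $1$-Lipschitz. Differentiating the Gaussian density shows that $|u^{(j)}|=O(\varepsilon^{-4})u$ for $j\le4$. Put
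\[
B=u'(0),\qquad A=u(0)-u'(0),\qquad\theta=u'(0)-u''(0).
\]
Here $\theta\ge0$ because $M_t$ is concave in $b$. The equation $\partial_tu=(u''-u')/2$, the monotonicity of $M_t$ in $t$ and Taylor's theorem give \eqref{eq:time}.

Suppose $w'=we^y$ with $|y|\le1$. Then both $M_t(aw,bw')=wu(y)$ and $Aw+Bw'-2\theta\varphi_2$ equal
\[
w\big(u(0)+u'(0)y+u''(0)y^2/2\big)+O(\varepsilon^{-4}M_t\,w|y|^3),
\]
and $w|y|^3=O(\sqrt{\varphi_2\varphi_4})$. In all other cases $w+w'=O(\sqrt{\varphi_2\varphi_4})$, so a large enough constant makes the right side of \eqref{eq:space} nonpositive.
\end{proof}

\subsubsection{Completing the proof}

\paragraph{Step 1: fixing the randomness.}
We run $T$ copies of the list construction, with independent masks and a common $z$. A \emph{seed} consists of $T$ tables and $T$ vectors $\xi^i\in([0,1)\cap\tau4^{-s}\Z)^d$. Let $w^i,W^i,e^i$ denote the root weights, root cell vector and error function of copy $i$. For $y=(y^1,\dots,y^T)$ put
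\[
g(y)=\one\Big[f\Big(\frac\tau T\sum_{i}(y^i+\xi^i)\Big)=k\Big],\qquad
\tilde p(x)=\E_{\rm masks}\sum_yg(y)\prod_iw^i(y^i).
\]
For each seed, $g$ is computed by $(nT)^{O(1)}$ gates of the kind allowed in Lemma~\ref{lem:finger}.

For a uniform seed, $|\E\tilde p(x)-p(x)|\le\negl$. To see this, make three changes, each with negligible effect.
\begin{itemize}
\item By Lemma~\ref{lem:lists}(a), replace the expected weights by the law of $T$ independent discretized Gaussians.
\item Make each $\xi^i$ uniform on $[0,1)^d$, one coordinate at a time. This costs $O(dT\tau)$, because $f$ has at most $4^s$ pieces on each axis-parallel line.
\item Replace the law of each $\tau(y^i+\xi^i)$ by $\mathcal N(x,TI)$. This costs $O(dT\tau)$ in total variation.
\end{itemize}
The average of $T$ independent $\mathcal N(x,TI)$ vectors has law $\mathcal N(x,I)$, which proves the claim.

We have $\log|X|\le(nT)^{O(1)}$. By Hoeffding's inequality and a union bound, there is a multiset $\Theta$ of $2^T$ seeds such that, for all $x\in X$ and all $i$,
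\begin{equation}\label{eq:seeds}
|\E_\Theta\tilde p(x)-p(x)|\le\negl,\qquad\E_\Theta e^i(x)\le\negl .
\end{equation}
From now on, $\E$ averages over $\Theta$, the $T$ masks and $z\in\F^{m'}$, with $m'$ as in Lemma~\ref{lem:finger}. This is a moderate index set.

\paragraph{Step 2: the specification.}
Let $X_+=\{x\in X:F(x)\ge-\varepsilon\}$ and $X_-=\{x\in X:F(x)\le\varepsilon\}$. If either set is empty, a constant network suffices. Otherwise put
\[
a=\varepsilon\lfloor F/\varepsilon\rfloor-2\varepsilon\ \text{ on }X_+,\qquad
b=\varepsilon\lceil F/\varepsilon\rceil+2\varepsilon\ \text{ on }X_- .
\]
We show that the slack matrix is $\succeq0$. It suffices to treat one block on which $a$ and $b$ are constant and $a>b$. Set
\[
\alpha=a+\varepsilon,\qquad\beta=b-\varepsilon,\qquad\mu=\alpha-\beta\ge3\varepsilon,\qquad\lambda=e^{(\beta^2-\alpha^2)/2}.
\]
On this block $F(x)\ge\alpha+\varepsilon>\beta-\varepsilon\ge F(x')$. So $F(x)$ is not clipped from below, and $F(x')$ is not clipped from above. It follows that
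\[
1-p(x)\le\Phi(-\alpha-\varepsilon),\qquad p(x')\le\Phi(\beta-\varepsilon).
\]
Also $|\alpha|,|\beta|\le\Phi^{-1}(1-1/n)$, so $\mu^2=O(\log n)$ and $\lambda\le n$. Since $\lambda e^{\mu Z-\mu^2/2}\ge1$ exactly when $Z\ge\alpha$,
\[
M^*:=M_{\mu^2}(1,\lambda)=\Phi(-\alpha)+\lambda\Phi(\beta)\ge1/n .
\]
We have $-\alpha,\beta\le2\varepsilon\le1$, and $(\log\Phi)'\ge1/4$ on $(-\infty,1]$. Hence
\begin{equation}\label{eq:gap}
\Phi(-\alpha-\varepsilon)+\lambda\Phi(\beta-\varepsilon)\le e^{-\varepsilon/4}M^*\le(1-\varepsilon/8)M^* .
\end{equation}
For a tuple of cells $c=(c_1,\dots,c_T)$ let $W_c=\prod_iW^i_{c_i}$. Define the \emph{overlap}
\[
\Omega=\E\sum_c\min\big(W_c(x),\lambda W_c(x')\big).
\]

\paragraph{Step 3: the overlap is small.}
Say that $x$ \emph{occupies} $c$ if $W_c(x)>0$ and no $c_i$ is $\bot$. Then $c$ holds exactly one tuple $y$ of positive weight, and we set $g_c(x)=g(y)$. Otherwise set $g_c(x)=0$. By the local rule,
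\begin{align*}
\min(W_c(x),\lambda W_c(x'))\preceq{}&W_c(x)(1-g_c(x))+\lambda W_c(x')g_c(x')\\
&+\one[\text{both inputs occupy $c$ and }g_c(x)\ne g_c(x')].
\end{align*}
After summing and averaging, the first two terms become $1-\E_\Theta\tilde p(x)$ and $\lambda\E_\Theta\tilde p(x')$.

For the last term, fix the seed and masks. Each input has at most $\kappa^{-T}$ tuples of positive weight. Number them, independently of $z$. The sum over $c$ counts the pairs $(j,j')$ for which tuple $j$ of $x$ and tuple $j'$ of $x'$ exist, have the same cells, and have different values of $g$. Equal cells imply equal fingerprints of the concatenated strings, and this implication falls under the local rule. Lemma~\ref{lem:finger}, applied to each pair $(j,j')$, bounds the average over $z$ by $\kappa^{-2T}(nT)^{O(1)}/q$ in the order $\preceq$. This is negligible. With \eqref{eq:seeds} and \eqref{eq:gap} we obtain
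\begin{equation}\label{eq:upper}
\Omega\preceq(1-\varepsilon/8)M^*+\negl .
\end{equation}

\paragraph{Step 4: the overlap of nearby pairs is large.}
Let $N$ come from Lemma~\ref{lem:near} with $\mu_0^2=\mu^2-2\varepsilon^2$, and put $\Delta=(\mu^2-\varepsilon^2)/T$. By the choice of $T$, we have $ND^2\preceq T\Delta N+\negl$. Applying this twice gives $ND^4\preceq T^2\Delta^2N+\negl$. By Lemma~\ref{lem:lists}(b),
\begin{equation}\label{eq:moments}
N\,\E_{\omega}H(W^i)\preceq\Delta N/4+\mathrm{err}_i,\qquad N\,\E_\omega J(W^i)\preceq\Delta^2N+\mathrm{err}_i,
\end{equation}
where $\omega$ is the mask of copy $i$ and $\mathrm{err}_i=e^i(x)+e^i(x')+\negl$.

Put $t_i=\varepsilon^2+(T-i)\Delta$ and
\[
\Omega_i=\E\sum_{c_1,\dots,c_i}M_{t_i}\Big(\prod_{j\le i}W^j_{c_j}(x),\ \lambda\prod_{j\le i}W^j_{c_j}(x')\Big).
\]
Then $\Omega\succeq\Omega_T$ and $\Omega_0=M^*$.

To compare $\Omega_i$ with $\Omega_{i-1}$, fix the seed, $z$, the other masks and $c_1,\dots,c_{i-1}$. Apply Lemma~\ref{lem:gauss} at $t=t_i$ to the arguments
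\[
\bar a=\prod_{j<i}W^j_{c_j}(x),\qquad\bar b=\lambda\prod_{j<i}W^j_{c_j}(x').
\]
Since $\bar a$ has moderately many values, the local rule turns each inequality of that lemma into an inequality in the order $\preceq$. In \eqref{eq:space}, take $w=W^i_{c_i}(x)$ and $w'=W^i_{c_i}(x')$, and use $\sqrt{\varphi_2\varphi_4}\le T^{-1/2}\varphi_2+T^{1/2}\varphi_4$. Sum over $c_i$ and average over the mask of copy $i$. Because $W^i$ is a probability vector, this gives
\[
\E_\omega\sum_{c_i}M_t(\bar aw,\bar bw')\succeq M_t-2\theta\,\E_\omega H(W^i)-O(\varepsilon^{-4})M_t\,\E_\omega\big(T^{-1/2}H(W^i)+T^{1/2}J(W^i)\big).
\]
Multiply by $N$ and use \eqref{eq:moments}, \eqref{eq:time} and $M_t\le\bar a$. The right side is then
\[
\succeq(1-\zeta)\,N\,M_{t+\Delta}(\bar a,\bar b)-O(\varepsilon^{-4}\sqrt T)\,\bar a\cdot\mathrm{err}_i,
\qquad\zeta=O\big(\varepsilon^{-4}T^{-3/2}\log^2n\big).
\]
The values $\bar a$ sum to $1$ over $c_1,\dots,c_{i-1}$. Summing, averaging and using \eqref{eq:seeds} gives
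\[
N\Omega_i\succeq(1-\zeta)N\Omega_{i-1}-\negl .
\]
For $C_0$ large we have $T\zeta\le\varepsilon/16$, and therefore
\begin{equation}\label{eq:lower}
N\Omega\succeq(1-\varepsilon/16)M^*N-\negl .
\end{equation}

\paragraph{Step 5: conclusion.}
Multiply \eqref{eq:upper} by $N$ and compare with \eqref{eq:lower}. This gives $(\varepsilon/16)M^*N\preceq\negl$, and hence $N\preceq\negl$ on the block. By Lemma~\ref{lem:near},
\[
D^2\succeq\mu_0^2-\negl\succeq\mu^2-3\varepsilon^2\succeq(\mu-2\varepsilon)^2=(a-b)^2 .
\]
So the slack matrix has moderate nonnegative rank.

Theorem~\ref{thm:rank}(a) now gives a normalized network $G$ of moderate size with $G\ge F-6\varepsilon$ on $X_+$ and $G\le F+6\varepsilon$ on $X_-$. Both $F$ and $G$ are $1$-Lipschitz. A point of the box with $p\ge1/2$ is within $\varepsilon$ of a point of $X_+$, so $G\ge F-8\varepsilon$ there. Likewise $G\le F+8\varepsilon$ wherever $p\le1/2$. Replacing $\varepsilon$ by $\varepsilon/8$ and undoing the rescaling proves the theorem. \qed

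\subsection{Proof of Corollary \ref{cor:main}}

If $p_k(x)\ge1/2$, then $p_j(x)\le1-p_k(x)\le1/2$ for every $j\ne k$. Hence $F_j(x)\le-F_k(x)$, and Theorem~\ref{thm:main} bounds $G_k(x)$ from below and each $G_j(x)$ from above. Substitute these bounds into \eqref{eq:margin}. \qed

\end{document}
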